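# Compressive Identification of Stationary Gaussian ARX Models from a Number of Equations Independent of the Model Order

Claude

*Autonomous unpublished manuscript*

***Abstract*— Recovery guarantees for ARX models with $\tau$ nonzero coefficients among lags up to $n$ ask for at least order $\tau\log n$ regression equations. We show that the factor $\log n$ can be removed when the record is stationary and the input and noise are white and Gaussian. With the signals scaled to unit power, suppose that the nonzero coefficients have modulus at least $\beta$ and bounded $\ell_1$ norm, and that the joint spectrum lies between $1/\kappa$ and $\kappa$. The $n$ samples preceding the first equation then confine the support to a list whose length is bounded independently of $n$. For fixed sparsity and confidence, an exhaustive-search estimator recovers the support from $O(\beta^{-2}(\log(1/\beta)+\log\log\kappa))$ equations. The dependence on $\beta$ is optimal for $n\ge\beta^{-2}$. If the noise level and some coefficients may be of order $1/n$, then order $\log n$ equations are necessary even to estimate a large coefficient. On a four-parameter example with noise level $1/n$, the proposed estimator needs $O(\log\log n)$ equations, while $\ell_1$ minimization needs at least order $\sqrt n$.**

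***Index Terms*— Compressive Sensing; System Identification; Sample Complexity; Linear Prediction.**

## I. Introduction

Selecting the structure of a linear model is hardest when the candidate lags are many and the data are few. For *Auto Regressive with eXogenous input* (ARX) models with maximal lag $n$, there are $2n+1$ candidate parameters, of which only $\tau$ may be nonzero. The basic question is how many regression equations $N$ are needed to find them.

Tóth, Sanandaji, Poolla and Vincent [1] approached this question through *Compressive Sensing* (CS) and proposed an $\ell_1$ estimator, called *Compressive System Identification* (CSI). A greedy counterpart appears in [2]. An unusual feature of [1] is that its finite-data condition for finite impulse responses, $N>2\tau^2/\pi$, does not involve $n$. It is offered only as a necessary condition.

The sufficient conditions obtained since then all grow with $n$, as far as we know. This holds for $\ell_1$ methods [3], [4], and also for exhaustive subset selection [5]. For regression with independent rows, a factor $\log n$ is unavoidable [6].

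An ARX regression, however, contains more than its $N$ equations. The first row is built from $n$ earlier samples, which we call the *presample*. In a stationary record, these samples were generated by the unknown system. They need not contain one complete equation, and the missing terms can be arbitrarily larger than the noise. Nevertheless, we show that they nearly determine the support.

For stationary Gaussian records and the model class of Sec. III-A, this paper establishes the following:

1) A number of equations independent of $n$ suffices for support recovery. The noise level and the resonance peaks enter only through a double logarithm.

2) The dependence on the smallest coefficient is optimal, and without a lower bound on that coefficient the factor $\log n$ returns.

3) CSI does not attain this performance, and the recovery condition asserted in [1, Th. 2] can fail even as $N\to\infty$.

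Sec. II sets up the regression. Sec. III constructs the estimator and states its guarantees. Sec. IV compares these with earlier bounds and gives limits for all estimators. Sec. V treats an example. The longer proofs are in the Appendix.

## II. Sparse ARX regression

Write $z$ for the backward shift, and also for a complex variable. Consider

$$A(z)y(k)=B(z)u(k)+e(k),\qquad A(z)=1+\sum_{i=1}^n a_iz^i,\quad B(z)=\sum_{j=0}^n b_jz^j. \tag{1}$$

Here $A$ has no zeros in $|z|\le1$. The signals $u$ and $e$ are independent, zero-mean, white and Gaussian, with variances $1$ and $\sigma^2>0$. A model is a pair $M=(\theta,\sigma)$, where $\theta\in\mathbb R^{2n+1}$ collects the $a_i$ and $b_j$. The true model is $M_{\rm o}$, and $\mathcal T=\operatorname{Sup}(\theta_{\rm o})$ is its support.

We observe the stationary process $w=[\,y\ \ u\,]^\top$ at times $1,\dots,n+N$. The equations at times $n+1,\dots,n+N$ form the usual regression

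$$Y=\Psi\theta_{\rm o}+E,\qquad \Psi\in\mathbb R^{N\times(2n+1)}. \tag{2}$$

Every observed sample occurs in $(Y,\Psi)$, so we use the same data as any estimator based on (2). As in [1]–[4], the quantity counted is the number of equations $N$. The record itself has length $n+N$.

The CSI estimator is

$$\text{minimize }\|\theta\|_{\ell_1}\quad\text{s.t.}\quad \|Y-\Psi\theta\|_{\ell_2}\le\varepsilon_{\rm c}. \tag{3}$$

Its analysis in [1] rests on Tropp's *Exact Recovery Condition* [7]. For normalized columns $\psi_i$, this reads

$$\operatorname{ERC}(\Psi,\mathcal T)=1-\max_{i\notin\mathcal T}\|\Psi_{\mathcal T}^+\psi_i\|_{\ell_1}>0. \tag{4}$$

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_{\rm F}$ the Frobenius norm. Integrals and measures refer to normalized arc length on the unit circle. Logarithms are natural. The letters $c,C$ denote positive universal constants, whose values may change.

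## III. Identification with screened lags

### A. The model class

The whitening filter and the spectrum of $w$ are

$$W=\begin{bmatrix}A/\sigma&-B/\sigma\\0&1\end{bmatrix},\qquad S=(W^*W)^{-1}.$$

Fix $0<\beta\le1/2$, $H\ge2$, $\kappa\ge16$ and an integer $\tau\ge1$. Let $\mathcal M$ be the class of models satisfying:

- **A1.** $\theta$ has at most $\tau$ nonzero entries, each of modulus at least $\beta$, and $1+\|\theta\|_{\ell_1}\le H$.
- **A2.** $\mathbb E\{y^2(k)\}\le1$.
- **A3.** $\kappa^{-1}I\preceq S\preceq\kappa I$ on the unit circle.

Put $\gamma=\beta/H$. By A1 we may assume $\tau\le1/\gamma$. Condition A2 fixes the units in which the $b_j$ are compared with $\beta$, and it implies $\sigma\le1$. The value of $\sigma$ is unknown, and $A$ and $B$ may have common factors. Throughout, $0<\delta\le1/8$ is a failure probability.

Condition A3 is mild. Since $\|W\|^2\le H^2/\sigma^2+1$, conditions A1 and A2 give

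$$S\succeq\frac{\sigma^2}{2H^2}I. \tag{5}$$

They also bound $S$ from above. If $\mu=\min_{|z|=1}|A|$, then $|A|\le2\mu$ on an arc of measure $\mu/(\pi nH)$. As $\int\sigma^2/|A|^2\le1$, we get $\mu\ge\sigma^2/(4\pi nH)$. Hence A3 always holds with

$$\kappa=(CnH/\sigma)^4. \tag{6}$$

### B. Screening from the presample

Let $x\in\mathbb R^{2n}$ collect $w(1),\dots,w(n)$. Let $\Sigma,\Sigma'$ be its covariances under $M,M'$. Count the eigenvalues of $\Sigma^{-1}\Sigma'$ above $e^\varepsilon$, and those below $e^{-\varepsilon}$. Denote the larger count by $d_\varepsilon(M,M')$, and define

$$\mathcal L_\varepsilon(M,r)=\bigcup\{\operatorname{Sup}(\theta'):\ M'\in\mathcal M,\ d_\varepsilon(M,M')\le r\}.$$

This set contains every regressor used by a model whose presample resembles that of $M$ outside a few directions. The central fact is that its size is bounded independently of $n$.

*Lemma 1 (Short lists):* There is a universal constant $C_0$ such that, for all $M\in\mathcal M$, $r\ge1$ and $0<\varepsilon\le\gamma^{C_0}$,

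$$\operatorname{Card}\mathcal L_\varepsilon(M,r)\le\Big(\frac{r\log\kappa}{\gamma}\Big)^C. \tag{7}$$

To exploit this, we use a tournament of pairwise tests in the manner of Le Cam and Birgé [8]. Set $\varepsilon=\gamma^{C_0}/2$ and $r_0=\lceil(\gamma^{-1}\log(\kappa/\delta))^{C_1}\rceil$, where $C_1$ is a large universal constant.

1) *Discretize.* For each support, the nonzero entries of $(1,\theta)/\sigma$ lie in $[-\sqrt\kappa,\sqrt\kappa]$. Divide the resulting cube into cells of side $\varepsilon/(32(\tau+1)\sqrt\kappa)$. From each cell that contains a model of $\mathcal M$ with exactly this support, keep one such model.

2) *Compare.* Consider each pair of retained models with $r=d_\varepsilon(M,M')\ge r_0$. Order the pair, and choose $\Gamma\in\mathbb R^{r\times2n}$, so that $\Gamma\Sigma\Gamma^\top=I$ and $\Gamma\Sigma'\Gamma^\top\succeq e^\varepsilon I$. The model $M$ wins if $|\Gamma x|^2\le e^{\varepsilon/2}r$. Otherwise $M'$ wins.

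3) *List.* Choose a retained model $\hat M$ that loses no comparison, or any retained model if there is none. Let $\hat{\mathcal L}$ be the union of the supports of the retained models $M'$ with $d_\varepsilon(\hat M,M')\le r_0$.

*Theorem 1 (Presample screening):* For each $M_{\rm o}\in\mathcal M$ there is a deterministic set $\mathcal L_{\rm o}$ such that

$$\operatorname{Card}\mathcal L_{\rm o}\le\Big(\frac{\log(\kappa/\delta)}{\gamma}\Big)^C,\qquad \mathbb P\{\mathcal T\subseteq\hat{\mathcal L}\subseteq\mathcal L_{\rm o}\}\ge1-\delta/4. \tag{8}$$

This is sure screening in the sense of [9], achieved before the first equation has been observed.

### C. Recovery from the equations

Let $\hat\theta$ minimize $|Y-\Psi\theta|$ over the vectors with at most $\tau$ nonzero entries, all in $\hat{\mathcal L}$. Write $\ell=\log(1/\gamma)+\log\log\kappa$.

*Theorem 2 (Order-independent recovery):* Let the stationary record be generated by $M_{\rm o}\in\mathcal M$, with $n$ arbitrary. If $N\ge C\tau^2(\ell+\log(1/\delta))$, then with probability at least $1-\delta$,

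$$|\hat\theta-\theta_{\rm o}|^2\le CH^2\,\frac{\tau^2\log N+\tau\ell+\log(1/\delta)}{N}. \tag{9}$$

In particular, $\{i:|\hat\theta_i|>\beta/2\}=\mathcal T$ with probability at least $1-\delta$ whenever

$$N\ge\frac{C}{\gamma^2}\Big(\tau^2\log\frac1\gamma+\tau\log\log\kappa+\log\frac1\delta\Big). \tag{10}$$

The proof also allows the term $\tau^2\log N$ in (9) to be replaced by $\tau\log(N\|1/A_{\rm o}\|_{\mathcal H_2})$.

## IV. Comparison to other estimators

### A. Earlier guarantees

Basu and Michailidis [3] obtain squared error of order $\tau\log n/N$ for $\ell_1$-regularized Gaussian autoregression. Their constants are polynomial in the extremes of the spectrum. Kazemipour *et al.* [4] treat sub-Gaussian autoregressions on a stationary record, with a sample requirement polynomial in $n$. Ziemann *et al.* [5, Sec. 6.1] analyze subset selection through a union bound over all supports, which again costs order $\tau\log n$ when $\tau\ll n$.

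For fixed class parameters, (9) and (10) remove the dependence on $n$ altogether. Even with no bound on resonance, (6) leaves only $\log\log(nH/\sigma)$.

Some assumption on the initial conditions is essential. If the initial outputs are reset to zero while the input remains white, the classical requirement $N\ge c\beta^{-2}\log n$ applies (Appendix E).

### B. Limits for all estimators

*Theorem 3 (Lower bounds):* Consider arbitrary estimators based on the whole stationary record.

(a) Let $n\ge\beta^{-2}$. If an estimator recovers the support with probability at least $1-\delta$ for every model in $\mathcal M$, then

$$N\ge c\beta^{-2}\log\frac1{\beta\delta}.$$

(b) Let $\tau=5$, $H=2$, $\beta=1/(2n)$, $\kappa=16n^2$ and $N\le\frac13\log n$. Then every estimator $\hat a_1$ satisfies

$$\sup_{M_{\rm o}\in\mathcal M}\mathbb P\{|\hat a_1-a_1|\ge1/8\}\ge\tfrac12-o(1)\qquad(n\to\infty).$$

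For fixed $\tau,H,\kappa$, part (a) and Th. 2 determine the optimal number of equations for support recovery:

$$N=\Theta\Big(\beta^{-2}\log\frac1{\beta\delta}\Big),\qquad\text{uniformly in }n\ge\beta^{-2}. \tag{11}$$

Part (b) is also sharp, since (9) gives error below $1/8$ on that class with $O(\log n)$ equations. Its models have three coefficients of constant size and two of size $1/(2n)$. The two small ones conceal a large one. Thus order independence does not extend to compressible parameter vectors uniformly in the noise level.

## V. Example

Consider the stable, coprime system

$$A_{\rm o}=1+\tfrac12z+\tfrac14z^2,\qquad B_{\rm o}=\tfrac14+\tfrac18z,\qquad \sigma\le\tfrac14, \tag{12}$$

in a model structure with $n\ge3$. On the circle $|A_{\rm o}|\ge7/12$, so the output spectrum is below $1$. By (5), the system belongs to $\mathcal M$ with $\tau=4$, $\beta=1/8$, $H=3$ and $\kappa=18/\sigma^2$.

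*Proposition 1 (Failure of CSI):* For the system (12):

(a) For fixed $n$ and every sufficiently small fixed $\sigma>0$, $\operatorname{ERC}(\Psi,\mathcal T)$ converges almost surely to a negative number as $N\to\infty$.

(b) Suppose $n\ge160N^2$ and $\sigma\sqrt N\le1/40$. With probability at least $0.9$, every solution $\theta$ of (3), for every $\varepsilon_{\rm c}\ge0$, satisfies $\|\theta-\theta_{\rm o}\|_{\ell_1}\ge1/2$.

*Proof:* (a) By ergodicity, the ERC converges to its value for the population correlation matrix. This value is continuous at $\sigma=0$, because coprimeness keeps the four true regressors linearly independent there. At $\sigma=0$,

$$y(k-1)+\tfrac12y(k-2)-\tfrac14u(k-1)=-\tfrac14y(k-3)+\tfrac18u(k-2).$$

The left side uses true regressors, and the right side does not. Let $s$ be the standard deviation of $y$. Projecting onto the normalized true regressors and taking $\ell_1$ norms gives

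$$\tfrac32s+\tfrac14\le(\tfrac14s+\tfrac18)(1-\operatorname{ERC}).$$

Hence $\operatorname{ERC}\le-1$ at $\sigma=0$.

(b) Multiplying both polynomials by $1-z/2$ gives $1-z^3/8$ and $1/4-z^2/16$. Their parameter vector $\theta'$ has $\ell_1$ norm $7/16$, whereas $\|\theta_{\rm o}\|_{\ell_1}=9/8$. Its residual $v=Y-\Psi\theta'$ satisfies $\mathbb E|v|^2=5N\sigma^2/4$. The input block $\Psi_u$ of $\Psi$ satisfies

$$\mathbb E\|\Psi_u\Psi_u^\top-(n+1)I\|_{\rm F}^2\le2N^2(n+1).$$

By Markov's inequality, with probability at least $0.9$ we have both $|v|\le5\sigma\sqrt N$ and $\Psi_u\Psi_u^\top\succeq\frac{n+1}2I$. Then $\|\Psi_u^+v\|_{\ell_1}\le\sqrt2|v|\le3/16$. Adding this correction to $\theta'$ gives an exact fit of $\ell_1$ norm at most $5/8$. Every solution of (3) therefore has norm at most $5/8$, which proves the claim. ■

Part (a) contradicts the assertion of [1, Th. 2] that a white input ensures (4) for large $N$. By Fatou's lemma, the condition also fails in expectation. The vectors $\Psi_{\mathcal T}^+\psi_i$ converge to population regression coefficients, and these need not vanish.

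Now take $\sigma=1/n$. By part (b), CSI has $\ell_1$ error at least $1/2$, with probability $0.9$, for every $N\le\sqrt{n/160}$. By Th. 2, $O(\log\log n)$ equations give the exact support and $\ell_1$ error below $1/4$, with the same probability.

## VI. Conclusions

For stationary Gaussian ARX records satisfying A1–A3, the number of equations needed for structure selection does not grow with the model order. For fixed $\tau,H,\kappa$, it is given by (11).

The result is statistical: the estimator uses the class parameters and searches exhaustively. We have not determined the optimal dependence on $\tau$, whether the term $\log\log\kappa$ is necessary, or whether an efficient algorithm can attain (10).

## VII. Appendix

### A. Prediction filters

For real matrix polynomials with two columns, put $\langle P,Q\rangle_S=\int PSQ^*$. The forward prediction-error filter $F_t$ minimizes $\langle F,F\rangle_S$ over $2\times2$ polynomials of degree at most $t$ with $F(0)=I$. Let $V_t$ be the minimum, and set $\Phi_t=V_t^{-1/2}F_t$. Define the normalized backward filter $\Xi_t$ in the same way, fixing the coefficient of $z^t$ to be $I$. Put

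$$X_t=\begin{bmatrix}\Phi_t\\ \Xi_t\end{bmatrix},\qquad J=\operatorname{diag}(I,-I).$$

Let $\Sigma_t$ be the covariance of $t$ consecutive samples. The forward and backward error covariances both have determinant $\det\Sigma_{t+1}/\det\Sigma_t$. We use three classical facts [10], [11].

- **P1.** $\Phi_t(z)$ is invertible for $|z|\le1$, and $\langle P,P\rangle_S=\int P(\Phi_t^*\Phi_t)^{-1}P^*$ whenever $\deg P\le t$.
- **P2.** $\Phi_t^*\Phi_t=\Xi_t^*\Xi_t$ on the circle.
- **P3.** $X_{t+1}=\Theta_t\operatorname{diag}(I,zI)X_t$, where $\Theta_t$ is a real constant matrix with $\Theta_tJ\Theta_t^\top=J$. This is the normalized Levinson recursion.

Taking $P=I$ in P1 and using A2 gives the first bound below. The second follows from A3, since the four rows of $X_t$ have unit $S$-norm:

$$\int\|\Phi_t^{-1}\|_{\rm F}^2\le2,\qquad\int\|X_t\|_{\rm F}^2\le4\kappa. \tag{13}$$

The next lemma expresses a model through its lower-order filters. The amplification it allows depends on neither $\sigma$ nor $n-t$. The factorization used is a matrix form of the identity behind Khrushchev's formula [12], and the integral estimate is Kolmogorov's argument for functions with positive real part.

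*Lemma 2 (Extension):* Let $M\in\mathcal M$ and $t<n$. There is a $1\times4$ polynomial $f$ of degree at most $n-t$ such that $[\,A\ \ {-B}\,]=fX_t$ and

$$\operatorname{meas}\{|f|\,\|X_t\|>2Hs^5\}\le4/s\qquad(s\ge1). \tag{14}$$

*Proof:* The filter $W$ equals $\Phi_n$ up to a constant orthogonal left factor. Iterating P3 therefore gives

$$W=P\Phi_t+Q\Xi_t,$$

where $P,Q$ have degree at most $n-t$ and $Q(0)=0$. For $|z|\le1$, each factor $T=\Theta_i\operatorname{diag}(I,zI)$ satisfies $TJT^*\succeq J$, and so does their product. Thus $PP^*-QQ^*\succeq I$. In particular, both singular values of $P$ are at least $1$, and $\|P^{-1}Q\|<1$.

Set $Z=P^{-1}Q\Xi_t\Phi_t^{-1}$, so that

$$W=P(I+Z)\Phi_t. \tag{15}$$

The function $Z$ is analytic on the closed disc and vanishes at $0$. By P2 and the maximum principle, $\|Z\|<1$ there. Hence $\zeta=\operatorname{tr}\log(I+Z)$ is analytic, with $\zeta(0)=0$ and $|\operatorname{Im}\zeta|<\pi$. The mean value property gives

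$$\int|\det(I+Z)|^{-1/4}\le\sqrt2\int\operatorname{Re}e^{-\zeta/4}=\sqrt2. \tag{16}$$

Let $f$ be $\sigma$ times the first row of $[\,P\ \ Q\,]$. On the circle,

$$|f|\le\sqrt2\,\sigma\|P\|\le\sqrt2\,\sigma|\det P|,\qquad \|X_t\|=\sqrt2\,\|\Phi_t\|=\sqrt2\,|\det\Phi_t|\,\|\Phi_t^{-1}\|.$$

The last equality holds because $\Phi_t$ is $2\times2$. Taking determinants in (15), with $\det W=A/\sigma$, yields

$$|f|\,\|X_t\|\le\frac{2H\|\Phi_t^{-1}\|}{|\det(I+Z)|}.$$

By (13) and (16), the sets $\{\|\Phi_t^{-1}\|>s\}$ and $\{|\det(I+Z)|^{-1}>s^4\}$ have total measure at most $2/s^2+\sqrt2/s\le4/s$. ■

### B. Proof of Lemma 1

The list grows with $\varepsilon$, so take $\varepsilon=\gamma^{C_0}$. Put $m=\lceil4r\varepsilon^{-2}\log\kappa\rceil$. If $n\le m$, the bound $2n+1$ suffices. Otherwise fix $M'\in\mathcal M$ with $d_\varepsilon(M,M')\le r$. Primes refer to this model.

*Step 1: choosing an order.* Let $x_{t,1}\ge\dots\ge x_{t,2t}$ be the logarithms of the eigenvalues of $\Sigma_t^{-1}\Sigma_t'$. Define

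$$D_t=\log\det\frac{\Sigma_t+\Sigma_t'}2-\frac12\log\det(\Sigma_t\Sigma_t')=\sum_i\log\cosh\frac{x_{t,i}}2.$$

Cauchy interlacing gives $x_{n,i}\ge x_{n-m,i}\ge x_{n,i+2m}$. Apply this separately to the positive and negative parts. It follows that $D_n-D_{n-m}$ is at most the contribution of the $2m$ largest positive and the $2m$ most negative $x_{n,i}$.

At most $2r$ of these exceed $\varepsilon$ in modulus, and by A3 none exceeds $2\log\kappa$. Since $\log\cosh(x/2)\le\min(x^2/8,|x|/2)$,

$$D_n-D_{n-m}\le m\varepsilon^2/2+2r\log\kappa\le m\varepsilon^2.$$

So $D_{t+1}-D_t\le\varepsilon^2$ for some $t\in\{n-m,\dots,n-1\}$. Fix this $t$ and omit it from the notation for the filters.

*Step 2: closeness of the filters.* Let $\bar F$ be the order-$t$ forward error filter of $(S+S')/2$. Put $G=\langle\bar F,\bar F\rangle_S$ and $G'=\langle\bar F,\bar F\rangle_{S'}$. By orthogonality, $G=V+\langle\bar F-F,\bar F-F\rangle_S$, and similarly for $G'$. We have

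$$D_{t+1}-D_t=\tfrac12\log\det(V^{-1}G)+\tfrac12\log\det(V'^{-1}G')+\log\frac{\det((G+G')/2)}{\sqrt{\det G\det G'}}.$$

The three terms are nonnegative, so each is at most $\varepsilon^2$. Hence $V,G,G',V'$ are comparable within universal factors. The matrix $O=V'^{-1/2}V^{1/2}$ therefore satisfies $\|O\|,\|O^{-1}\|\le C$.

Set $K=V^{-1/2}\bar F\Phi^{-1}$ and $K'=V'^{-1/2}\bar F\Phi'^{-1}$. By P1,

$$\int\|K-I\|_{\rm F}^2=\operatorname{tr}(V^{-1}G-I)\le e^{2\varepsilon^2}-1\le3\varepsilon^2,$$

and the same holds for $K'$. Outside a set of measure $6\varepsilon$, both $K$ and $K'$ are within $\sqrt\varepsilon$ of $I$. There, the identity $O\Phi=OK^{-1}O^{-1}K'\Phi'$ gives $\|O\Phi-\Phi'\|\le C\sqrt\varepsilon\|\Phi'\|$. By P2, the same argument applies to the backward filters.

Combine these bounds with (13) and Markov's inequality. We obtain a constant block-diagonal matrix $\Omega$ with $\|\Omega\|,\|\Omega^{-1}\|\le C$, and a set $\mathcal G$ of measure at least $1-18\varepsilon$, on which

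$$\|\Omega X-X'\|\le C\sqrt\varepsilon\,\|X'\|, \tag{17a}$$

$$\sqrt\varepsilon\le\|X\|\le\sqrt{\kappa/\varepsilon}. \tag{17b}$$

For large $C_0$, (17a) makes $\|X\|$ and $\|X'\|$ comparable within universal factors on $\mathcal G$.

*Step 3: a bounded approximation.* By Lemma 2, $R=[\,A'\ \ {-B'}\,]=fX'$ with $\deg f\le m$. Put $g=f\Omega$.

Partition the set where (17b) holds into the pieces $\mathcal E_l$ on which $2^l\le\|X\|<2^{l+1}$. There are $\nu\le C\log(\kappa/\varepsilon)$ nonempty pieces, and they depend only on $M$ and $t$. Let $s=16/\gamma$ and $\Lambda=C_2Hs^5$, and define

$$U_l=2^{-l}X\,\mathbf 1_{\mathcal E_l},\qquad g_l=2^lg\,\mathbf 1_{\{2^l|g|\le\Lambda\}},\qquad\tilde R=\sum_lg_lU_l.$$

Everywhere on the circle, $|R|\le H$ and $|\tilde R|\le2\Lambda$. On $\mathcal G\cap\mathcal E_l$, the quantities $2^l|g|$ and $|f|\|X'\|$ are comparable within universal factors. For a large universal $C_2$, there are two cases on this set.

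- If $2^l|g|>\Lambda$, then $\tilde R=0$ and $|f|\|X'\|>2Hs^5$. By (14), these points have total measure at most $4/s$.
- Otherwise, $|\tilde R-R|=|f(\Omega X-X')|\le C\sqrt\varepsilon\Lambda$.

Consequently,

$$\int|\tilde R-R|\le\frac{4H}s+C\sqrt\varepsilon\Lambda+18\varepsilon(H+2\Lambda)\le\frac\beta2. \tag{18}$$

The last inequality holds for large $C_0$, because $4H/s=\beta/4$ and $\Lambda/\beta\le C\gamma^{-6}$.

*Step 4: counting lags.* In this step, hats denote Fourier coefficients. If lag $j$ occurs in $A'$ or $B'$, then A1 and (18) give

$$\Big|\sum_l\sum_k\hat g_l(k)\hat U_l(j-k)\Big|\ge\beta/2. \tag{19}$$

The function $|g|^2$, and the real and imaginary parts of the entries of $g$, are trigonometric polynomials of degree at most $m$. Each real component of $g_l$ is thus bounded by $\Lambda$ and has $O(m)$ monotone pieces. Its total variation is at most $Cm\Lambda$, so $|\hat g_l(k)|\le Cm\Lambda/|k|$ for $k\ne0$. Parseval's identity also gives

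$$\sum_{l,k}|\hat g_l(k)|^2\le\nu\Lambda^2,\qquad\sum_{l,k}\|\hat U_l(k)\|_{\rm F}^2\le8.$$

By Cauchy–Schwarz, the terms of (19) with $|k|>k_0$ contribute at most $Cm\Lambda\sqrt{\nu/k_0}$. This is at most $\beta/4$ for $k_0=\lceil C\nu m^2\Lambda^2/\beta^2\rceil$. Applying Cauchy–Schwarz to the remaining terms gives

$$\sum_l\sum_{|k|\le k_0}\|\hat U_l(j-k)\|_{\rm F}^2\ge\frac{\beta^2}{16\nu\Lambda^2}. \tag{20}$$

Condition (20) depends on $M'$ only through $t$. Its left side sums over $j$ to at most $8(2k_0+1)$. For each $t$, therefore, at most $C\nu^2m^2\gamma^{-24}$ lags satisfy it. There are $m$ choices of $t$ and at most two regressors per lag, which proves (7). ■

### C. Proof of Theorem 1

At most $(C\tau\kappa/\varepsilon)^{\tau+1}$ models are retained for each support. Let $\tilde M$ be the one in the cell of $M_{\rm o}$. It has support $\mathcal T$, and $\|(\tilde W-W_{\rm o})W_{\rm o}^{-1}\|\le\varepsilon/32$ on the circle. Hence

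$$e^{-\varepsilon/4}\tilde\Sigma\preceq\Sigma_{\rm o}\preceq e^{\varepsilon/4}\tilde\Sigma.$$

Consider a comparison of $\tilde M$ with a model at distance $d_\varepsilon=r$. Depending on the order of the pair, the true covariance of $\Gamma x$ is at most $e^{\varepsilon/4}I$ or at least $e^{3\varepsilon/4}I$. The probability that $\tilde M$ loses is accordingly at most $\mathbb P\{\chi_r^2>e^{\varepsilon/4}r\}$ or $\mathbb P\{\chi_r^2\le e^{-\varepsilon/4}r\}$. Both are bounded by $e^{-c\varepsilon^2r}$.

All opponents at distance $r$ have their supports in $\mathcal L_\varepsilon(\tilde M,r)$. By Lemma 1 and $\tau\le1/\gamma$, the logarithm of their number is at most $C\gamma^{-1}\log(r\kappa/\gamma)$. For large $C_1$, this is at most $c\varepsilon^2r/2$ whenever $r\ge r_0$. So $\tilde M$ loses some comparison with probability at most

$$\sum_{r\ge r_0}e^{-c\varepsilon^2r/2}\le\delta/4.$$

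Suppose it loses none. Then $\hat M$ also loses none, so the two were not compared and $d_\varepsilon(\hat M,\tilde M)<r_0$. This gives $\mathcal T\subseteq\hat{\mathcal L}$.

Finally, the number of positive eigenvalues is subadditive on symmetric matrices, and

$$\Sigma''-e^{2\varepsilon}\Sigma=(\Sigma''-e^\varepsilon\Sigma')+e^\varepsilon(\Sigma'-e^\varepsilon\Sigma).$$

Therefore $d_{2\varepsilon}(M,M'')\le d_\varepsilon(M,M')+d_\varepsilon(M',M'')$. It follows that $\hat{\mathcal L}$ is contained in the deterministic set $\mathcal L_{\rm o}=\mathcal L_{2\varepsilon}(\tilde M,2r_0)$, whose size is bounded by Lemma 1. ■

### D. Proof of Theorem 2

Let $p$ be the cardinality bound in (8), and put $L=\log(1/\delta)$. The inequality $\tau\log(1+L)\le\tau\log\tau+L$ gives

$$\tau\log p\le C(\tau\ell+L). \tag{21}$$

The hypothesis on $N$ implies $N\ge C\tau^2\log(p/\delta)$. Let $\mathcal U$ range over the nonempty subsets of $\mathcal L_{\rm o}$ with at most $2\tau$ elements. There are at most $(p+1)^{2\tau}$ of them. Write $G=\Psi_{\mathcal U}^\top\Psi_{\mathcal U}$.

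*Step 1: excitation.* By (5), $w$ has the law of $sw^0+w^1$, where $s^2=\sigma^2/(2H^2)$, the process $w^0$ is standard white Gaussian, and $w^1$ is independent of it. Split $\Psi=s\Psi^0+\Psi^1$ accordingly. Let $\Pi$ project onto the range of $\Psi^1_{\mathcal U}$. Then

$$G\succeq s^2(\Psi^0_{\mathcal U})^\top(I-\Pi)\Psi^0_{\mathcal U}.$$

Each entry of $(\Psi^0)^\top\Psi^0-NI$ is a centered Gaussian quadratic form. Its matrix has operator norm at most $1$ and Frobenius norm at most $\sqrt N$. By the Hanson–Wright inequality [13], its modulus exceeds $N/(8\tau)$ with probability at most $2e^{-cN/\tau^2}$.

For a column $\psi$ of $\Psi^0_{\mathcal U}$, the variable $|\Pi\psi|^2$ is conditionally chi-square with at most $2\tau$ degrees of freedom. It exceeds $N/(8\tau)$ with probability at most $2^\tau e^{-N/(32\tau)}$.

Take union bounds over the $p^2$ entries and over the pairs $(\mathcal U,\psi)$. With probability at least $1-\delta/4$, for all $\mathcal U$,

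$$G\succeq s^2(N-N/4-N/4)I=\lambda I,\qquad\lambda=\frac{\sigma^2N}{4H^2}. \tag{22}$$

*Step 2: the impulse response.* Write $1/A_{\rm o}=\sum h_iz^i$ and $\eta^2=\sum_{i<N}h_i^2$. We claim that $\eta\le3N^\tau$.

Let $A$ be stable of degree $d\ge1$, with zeros $z_i$ and $A(0)=1$. Laguerre's polar derivative $A_1=A-(z/d)\,{\rm d}A/{\rm d}z$ satisfies

$$\frac{A_1(z)}{A(z)}=\frac1d\sum_i\frac1{1-z/z_i}.$$

The right side has positive real part on the closed disc, and modulus at most $1/(1-|z|)$ inside it. So $A_1$ is stable and $|A|\ge(1-|z|)|A_1|$. Also, $A_1(0)=1$, and $A_1$ has one term fewer than $A$. Induction gives $|A_{\rm o}(z)|\ge(1-|z|)^\tau$. Parseval's identity on $|z|=1-1/N$ now proves the claim.

*Step 3: the noise term.* Condition on the entire input and on the outputs up to time $n$. Write $\Psi_{\mathcal U}=\bar\Psi+\tilde\Psi$, where $\bar\Psi$ is determined by this conditioning and $\tilde\Psi$ is the response to the later noise. Each entry of $\tilde\Psi$ has modulus at most $\eta|E|$.

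With probability at least $1-\delta/4$ we have $|E|^2\le2N\sigma^2$. In that case $\|\tilde\Psi\|^2\le\rho\lambda$, where $\rho=16\tau H^2N\eta^2$. The matrix $V=\lambda I+\bar\Psi^\top\bar\Psi/\rho$ is conditionally deterministic. When (22) also holds,

$$V\preceq5G,\qquad G\preceq2\rho V. \tag{23}$$

We use the self-normalized inequality [14, Th. 1]. For predictable regressors, conditionally $\mathcal N(0,\sigma^2)$ noise and fixed $V\succ0$, it states that with probability at least $1-\delta'$,

$$E^\top\Psi_{\mathcal U}(V+G)^{-1}\Psi_{\mathcal U}^\top E\le\sigma^2\Big(\log\frac{\det(V+G)}{\det V}+2\log\frac1{\delta'}\Big).$$

Take $\delta'=\delta/(4(p+1)^{2\tau})$ and a union bound. By (23), for all $\mathcal U$,

$$E^\top\Psi_{\mathcal U}G^{-1}\Psi_{\mathcal U}^\top E\le12\sigma^2\big(\tau\log(1+2\rho)+\log(1/\delta')\big). \tag{24}$$

*Step 4: conclusion.* The events above and the event in (8) hold together with probability at least $1-\delta$. On their intersection, $\theta_{\rm o}$ is feasible and $\Delta=\hat\theta-\theta_{\rm o}$ is supported on some $\mathcal U$.

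Optimality gives $|\Psi\Delta|^2\le2E^\top\Psi\Delta$. Hence $\lambda|\Delta|^2$ is at most four times the left side of (24). Substituting (21), (22) and $\eta\le3N^\tau$ proves (9). Using $\eta\le\|1/A_{\rm o}\|_{\mathcal H_2}$ instead gives the variant stated after the theorem.

Since $\tau\le1/\gamma$, condition (10) implies the hypothesis of (9). It also gives $\xi=\gamma^2N/\tau^2\ge C\log(1/\gamma)$. Thus $\log N\le\log\xi+4\log(1/\gamma)$ is an arbitrarily small multiple of $\xi$ when the constant in (10) is large. The right side of (9) is then below $\beta^2/4$, and thresholding recovers $\mathcal T$. ■

### E. Proof of Theorem 3

We use the standard testing inequalities in [15, Ch. 2].

(a) Let $\mathbb P_\varnothing$ be the law of the record for $\theta=0$ and $\sigma=1$. Let $\mathbb P_j$ be its law for $y(k)=\beta u(k-j)+e(k)$ with $\sigma^2=1-\beta^2$. All these models belong to $\mathcal M$. Under $\mathbb P_j$, the record consists of $n+N-j$ independent pairs with correlation $\beta$, together with independent standard Gaussians. Therefore

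$$\operatorname{KL}(\mathbb P_j\|\mathbb P_\varnothing)=-\tfrac12(n+N-j)\log(1-\beta^2)\le(n+N-j)\beta^2.$$

The Bretagnolle–Huber inequality for $\mathbb P_n$ and $\mathbb P_\varnothing$ gives $N\beta^2\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$. Fano's inequality for the largest $K=\lfloor\beta^{-2}\rfloor$ lags gives

$$\tfrac78\log K-\log2\le(N+K)\beta^2\le N\beta^2+1.$$

Together these prove (a).

If the initial outputs are reset to zero, every divergence is at most $N\beta^2$. Fano's inequality over all lags then gives the bound quoted in Sec. IV-A.

(b) We mix over the location of a small nuisance term, as is done for independent designs in [16]. Let $n\ge8$. The null model has $A=1$, $B=z^{n-1}/2$ and $\sigma=1/n$. For $1\le j\le n-3$, model $j$ has

$$A=1+\frac z4,\qquad B=\frac{z^{n-1}}2\Big(1+\frac z4\Big)+\frac{z^j(1+z)}{2n},\qquad\sigma=\frac3{4n}.$$

Put $v(k)=n\big(y(k)-u(k-n+1)/2\big)$. Under the null model, $v$ is standard white noise independent of $u$. Under model $j$,

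$$v=z^jg(z)u+\frac{n\,e}{1+z/4},\qquad g(z)=\frac{1+z}{2(1+z/4)}.$$

On the circle, $|1+z|^2/4+9/16=|1+z/4|^2$. So $v$ is again standard white noise, and $|g|\le4/5$. The output spectrum is at most $(1/2+1/n)^2$. Together with (5), this shows that all the models belong to the stated class.

The record is equivalent to the collection

$$u(1),\dots,u(n+N);\qquad u(k-n+1)+\tfrac2nv(k)\ \ (1\le k<n);\qquad v(n),\dots,v(n+N).$$

Delete the terms $2v(k)/n$. The resulting Gaussian vector has dimension $O(n)$ and covariance eigenvalues in $[1/5,9/5]$. The deletion changes the covariance by $O(1/n)$ in operator norm, hence by $O(n^{-1/2})$ in Frobenius norm. By the Gaussian divergence formula and Pinsker's inequality, it changes each law by $O(n^{-1/2})$ in total variation, uniformly in $j$.

After deletion, the null law is standard Gaussian. Under model $j$, the $u$ and $v$ blocks have identity covariances. Their cross-covariance $G_j$ has $N+1$ rows and satisfies $\|G_j\|\le4/5$. Gaussian integration shows that the likelihood ratios $L_j$ satisfy

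$$\mathbb E_{\rm null}\{L_iL_j\}=\det(I-G_iG_j^\top)^{-1}\le(25/9)^{N+1}.$$

The Taylor coefficients of $g$ are $O(4^{-k})$, so the entries of $G_iG_j^\top$ are $O(4^{N-|i-j|})$. The expectation is therefore $1+o(1)$, uniformly over $|i-j|\ge\sqrt n$. The remaining pairs form a fraction $O(n^{-1/2})$ of all pairs.

The chi-square divergence of the uniform mixture over $j$ from the null law is thus at most

$$o(1)+Cn^{-1/2}(25/9)^{N+1}=o(1)\qquad\text{for }N\le\tfrac13\log n.$$

Hence the original null law and mixture are at total variation distance $o(1)$. They have $a_1=0$ and $a_1=1/4$ respectively, which proves (b). ■
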